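# Simulation Noise Can Replace Mixing in Weakly Coupled Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual algorithms for constrained Markov decision processes (CMDPs) oscillate. Their guarantees therefore apply to a random mixture of all the iterates, and a constant step size leaves a bias even in the mixture. We show that for weakly coupled CMDPs, the Monte Carlo error in policy evaluation can remove both defects. Consider the algorithm of Chen, Dong and Wang (2021) with any constant step size, applied to $I$ finite-horizon subproblems that are simulated independently. We prove that the $T$-th iterate itself has expected optimality gap and constraint violation $\tilde O(T^{-1/2}+I^{-1/3})$ per subproblem. No uniqueness, margin or coverage condition is needed, and the exponent of $T$ is optimal. For arbitrary finite discounted subproblems with Gaussian evaluation errors, we prove that the average error of the iterates vanishes as $I$ and $T$ grow. Both conclusions fail under exact evaluation, and both fail under common random numbers.

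## 1. Introduction

Many operational systems consist of a large number of units, such as products or customer classes, that evolve independently and share a few resources. When the resource limits are imposed in expectation, the system is a weakly coupled CMDP. Pricing the resources splits it into one small problem per unit.

Chen, Dong and Wang (2021) turn this decomposition into a sampling-based algorithm. In each iteration, every subproblem estimates its $Q$-function and takes one KL-regularized policy step, and the prices take one projected subgradient step. Their analysis assumes exact evaluation and concerns a *mixing policy*, which draws one past iterate at random and follows it forever. The mixture has error $O(\log T/\sqrt T)$ with decreasing step sizes, and $O(\eta+1/(\eta T))$ with a constant step size $\eta$. They note that averaging cannot be dropped in general. Yet their queueing experiment uses a constant step size, simulated $Q$-functions and the last iterate.

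We ask whether these practical choices can be correct *because* they are made together. Can independent simulation of the subproblems do the job of the mixing step?

It can, when there are many subproblems. The policy update adds up all past estimates, so each subproblem accumulates its own random walk of errors. After $T$ iterations these walks have spread over a range of order $\sqrt T$. Only a fraction of about $T^{-1/2}$ of the subproblems is then undecided between two actions, and only that fraction reacts to a price change. The aggregate therefore moves as if the step size were decreasing. The proportions that an optimal policy needs are realized across subproblems, each of which becomes nearly deterministic.

We prove three results.

1. If decision states cannot be revisited, the last iterate has error $O((T^{-1/2}+(\log I/I)^{1/3})\log T)$ for every constant step size (Theorem 1). This covers finite-horizon problems, and truncated discounted problems solved over Markov policies. One rollout per state-action pair per iteration suffices.
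2. For arbitrary finite subproblems with Gaussian errors, the average error of the iterates tends to zero (Theorem 2). The $O(\eta)$ bias of the mixture disappears as a consequence.
3. The rates in $T$ are sharp up to the logarithm. Convergence can fail without noise, with shared noise, or with small bounded noise when states can be revisited (Theorem 3).

### 1.1. Literature review

The update of Chen et al. (2021) is essentially the natural policy gradient primal-dual method of Ding et al. (2020), whose guarantees are also for averages. Last-iterate guarantees have since been obtained by changing the algorithm. The changes include regularization (Ding et al. 2023, Müller et al. 2024), optimism (Ding et al. 2023, Moskovitz et al. 2023), and inner loops (Gladin et al. 2023, Lu et al. 2026a). Some of these methods converge linearly, given coverage and accurate evaluation.

Without coverage, Lu et al. (2026b) reach accuracy $\epsilon$ with $\tilde O(\epsilon^{-3.5})$ evaluations for a warm-started regularized single-loop method, and with $\tilde O(\epsilon^{-2})$ for a double-loop method. Their results hold for general CMDPs and require increasingly accurate evaluations as $\epsilon\to0$. Theorem 1 is restricted to systems with roughly $\epsilon^{-3}$ or more subproblems. For these it gives $\tilde O(\epsilon^{-2})$ single-loop iterations, with evaluations of *constant* accuracy and no parameter tuned to $\epsilon$.

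In zero-sum games, multiplicative weights moves away from mixed equilibria (Bailey and Piliouras 2018). Randomness drives play toward pure strategies (Bailey et al. 2021), and Cauvin et al. (2025) show that noisy regularized learning can converge only to pure equilibria. In our setting, this effect on individual learners is what makes the aggregate converge. The outcome is a dynamic counterpart of purification (Harsanyi 1973) and of the small duality gap of large separable problems (Aubin and Ekeland 1976).

The closest idea is due to Devroye et al. (2013). They show that a forecaster perturbed by random walks rarely switches actions against a fixed loss sequence. Here the losses react to the noise, through both the prices and the policy being evaluated. Lemmas 4 and 6 deal with these two feedback loops. We also use the state-wise regret analysis of Even-Dar et al. (2009), the blocking argument of Besbes et al. (2015), the suffix averages of Shamir and Zhang (2013), and a counting argument of Pliss (1972).

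### 1.2. Organization of the paper and notations

Section 2 introduces the model and Section 3 the algorithm. Section 4 states the convergence results, Section 5 gives the lower bounds and counterexamples, and Section 6 concludes. Proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean norm and $[x]^+$ for the coordinatewise positive part. The relation $x\lesssim y$ means $x\le\kappa y$, where $\kappa$ depends only on the parameters $G,K,R,\gamma,\eta,\sigma,A,\bar\rho$ defined below. In particular, $\kappa$ does not depend on $I$, $T$ or the dual step size $\alpha$. The notation $\tilde O$ hides logarithmic factors.

## 2. Weakly Coupled CMDP

There are $I\ge2$ subproblems, not necessarily identical, with independent transitions and a common discount factor $\gamma\in(0,1)$. Subproblem $i$ has a finite state space, at most $A$ actions per state, a kernel $P^i$ and an initial distribution. It has a cost $c^i(s,a)$ and a consumption vector $b^i(s,a)\in\mathbb R^K$, from which we subtract its share of the budget.

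For a stationary policy $\pi^i$, let
$$\nu^{\pi^i}(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s,a_t=a)$$
be the occupation measure, with state marginal $\nu^{\pi^i}(s)$. For a decomposable policy $\pi=(\pi^1,\dots,\pi^I)$, define
$$C(\pi)=\frac1I\sum_i\langle\nu^{\pi^i},c^i\rangle,\qquad D(\pi)=\frac1I\sum_i\langle\nu^{\pi^i},b^i\rangle,\qquad L(\pi,\lambda)=C(\pi)+\lambda^\top D(\pi).$$
The problem is to minimize $C(\pi)$ subject to $D(\pi)\le0$. It is a linear program in the occupation measures (Altman 1999). If it is feasible, it has a decomposable optimal policy $\pi^*$, with value $C^*$, and an optimal multiplier $\lambda^*$.

**Assumption 1 [Bounded Data].** The problem is feasible, $|c^i|\le G$, $\|b^i\|\le G$, and $\|\lambda^*\|\le M$.

Fix $r>0$, and put $R=M+r$ and $\Lambda=\{\lambda\ge0:\|\lambda\|\le R\}$. We measure the error of a policy by
$$\operatorname{Gap}(\pi)=\max_{\lambda\in\Lambda}L(\pi,\lambda)-C^*=C(\pi)-C^*+R\,\|[D(\pi)]^+\|.$$
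Since $L(\pi,\lambda^*)\ge C^*$, we have $C(\pi)-C^*\ge-M\|[D(\pi)]^+\|$. Hence
$$\|[D(\pi)]^+\|\le\operatorname{Gap}(\pi)/r,\qquad |C(\pi)-C^*|\le\max\{1,M/r\}\operatorname{Gap}(\pi).$$

Finally, let $\rho^i(s)=\max_{\pi^i}\nu^{\pi^i}(s)$ and $\bar\rho=\max_i\sum_s\rho^i(s)$. This number is at most the largest number of states in a subproblem.

## 3. The Primal-Dual Algorithm

Let $Q^{\pi^i,\lambda}$ be the action-value function of subproblem $i$ for the cost $c^i+\lambda^\top b^i$, normalized by the factor $1-\gamma$.

**Algorithm 1.** Start from uniform policies and any $\lambda_0\in\Lambda$. For $m=0,1,\dots$:

1. Broadcast $\hat\lambda_m$, obtained by rounding each coordinate of $\lambda_m$ down to a multiple of $1/I$.
2. Each subproblem computes estimates $\hat Q^i_m$ of $Q^{\pi^i_m,\hat\lambda_m}$ and $\hat B^i_m$ of $\langle\nu^{\pi^i_m},b^i\rangle$.
3. With $\hat D_m=I^{-1}\sum_i\hat B^i_m$, update
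$$\pi^i_{m+1}(\cdot|s)\propto\pi^i_m(\cdot|s)\exp\{-\eta\hat Q^i_m(s,\cdot)\},\qquad \lambda_{m+1}=\operatorname{Proj}_\Lambda(\lambda_m+\alpha\hat D_m).$$

Chen et al. (2021) apply the step size $\eta$ to the *total* excess consumption, so their algorithm is the case $\alpha=I\eta$. A fixed $\alpha$ corresponds to using the average excess. Our only change is step 1, which says that prices are sent with $O(\log I)$ digits.

**Assumption 2 [Independent Simulation].** The vector $\hat Q^i_m(s,\cdot)$ is a function of $\pi^i_m$, $\hat\lambda_m$ and a random seed indexed by $(i,m,s)$. The vector $\hat B^i_m$ is a function of $\pi^i_m$ and a seed indexed by $(i,m)$. All seeds are independent. For every fixed policy and price, each scalar estimation error $\xi$ satisfies $\mathbb E\xi=0$ and $\mathbb E\exp(\xi^2/G^2)\le2$.

## 4. Convergence Analysis

Call a state a *decision state* if it has at least two actions. Our first result requires that the estimates actually be noisy.

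**Assumption 3 [No Loops, Nondegenerate Noise].** No decision state can be reached from itself in one or more steps. The estimate $\hat Q^i_m(s,\cdot)$ depends on the policy only at states reachable from $s$ in one or more steps. For every fixed policy and price, and all $a\ne a'$,
$$\operatorname{Var}\big(\hat Q^i_m(s,a)-\hat Q^i_m(s,a')\big)\ge\sigma^2>0.$$

The second condition holds for Monte Carlo rollouts. The third holds, for example, when observed costs carry independent noise with variance bounded below.

The first condition holds for finite-horizon problems. It also holds for any discounted problem once we add the period to the state and truncate at a horizon $H$, which amounts to optimizing over Markov policies. In that case $\rho^i(s,t)\le(1-\gamma)\gamma^t$. Thus $\bar\rho$ is at most one plus the original number of states, whatever $H$ is.

**Theorem 1 (Convergence of the Last Iterate).** *Suppose Assumptions 1–3 hold. Let $\eta,\alpha>0$ be arbitrary, let $T\ge2$, and put*
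$$\delta=\frac1{\sqrt T}+\Big(\frac{\log I}{I}\Big)^{1/3}.$$
*Then*
$$\mathbb E\operatorname{Gap}(\pi_T)\lesssim\Big(\delta+\sqrt{\delta/\alpha}\Big)\log T,\qquad \frac1T\sum_{m=1}^T\mathbb E\operatorname{Gap}(\pi_m)\lesssim\delta+\sqrt{\delta/\alpha}.$$
*The first bound also holds for the deterministic policy that takes a most probable action of $\pi_T$ in every state.*

For $\alpha=I\eta$, the last iterate has error $O(\delta\log T)$. In a large system it thus attains, with a constant step size, the rate that Chen et al. (2021) prove for the mixture with decreasing step sizes. For fixed $\alpha$ and large $I$, the rate is $O(T^{-1/4}\log T)$.

Since $\operatorname{Gap}$ is nonnegative, these bounds involve no cancellation between runs or between iterations. The constants deteriorate as $\sigma\to0$, as they must by Theorem 3(a).

No method improves on $T^{-1/2}$ with the same samples. Take $b^i=0$, and give each subproblem one decision between two actions whose values differ by $\sigma/\sqrt T$, with independent random signs. Given $T$ estimates with independent $N(0,\sigma^2)$ errors, the Bayes rule errs with probability $\mathbb P(N(0,1)>1/\sqrt2)>0.2$.

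When a state can be revisited, its own past errors affect its future $Q$-values. The accumulated estimates are then no longer sums of independent terms, and the feedback can pull the subproblems back together. Unbounded noise overcomes this.

**Assumption 4 [Gaussian Errors].** The errors $\hat Q^i_m(s,a)-Q^{\pi^i_m,\hat\lambda_m}(s,a)$ are independent $N(0,\sigma^2)$ variables, with $\sigma>0$, that do not depend on the policy or the price.

**Theorem 2 (Arbitrary Subproblems).** *Suppose Assumptions 1, 2 and 4 hold and every subproblem has at most $n$ states. For all $\eta,\alpha_0,\epsilon>0$, there is $N_0$, depending only on these numbers and on $n,A,G,K,R,\gamma,\sigma$, such that*
$$\frac1T\sum_{m=1}^T\mathbb E\operatorname{Gap}(\pi_m)\le\epsilon\qquad\text{whenever }I,T\ge N_0\text{ and }\alpha\ge\alpha_0.$$

So all but a vanishing fraction of the iterates are individually near-optimal and near-feasible. Since $\operatorname{Gap}$ is convex under mixing, the error of the mixing policy also tends to zero. Theorem 2 gives no rate, and it makes no claim about a prescribed iterate.

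## 5. Application to Two Admission Problems

Both examples have identical subproblems, $K=1$, $\gamma=1/2$, $\Lambda=[0,2]$ and $\lambda_0=0$. Each subproblem starts in a state $s$ with actions $1$ (admit) and $0$ (reject). There is one other state, which is absorbing and has a single action. Let $\psi(x)=e^x/(1+e^x)$.

**One-time admission.** Both actions lead to the absorbing state, where $b=0$. Set $b(s,a)=2(a-q)$ with $q\in(0,1)$, and set $c=-b$. Then $C^*=0$, $\lambda^*=1$, and
$$D(\pi)=\frac1I\sum_i\pi^i(1|s)-q,\qquad \operatorname{Gap}(\pi)=|D(\pi)|.$$

**Renewable admission.** Action $1$ stays at $s$, and action $0$ leads to the absorbing state. Set $b(s,1)=1-q$ and $b=-q$ elsewhere, and set $c=-(1+\tau)b$ with $|\tau|\le1/2$. Then $C^*=0$, $\lambda^*=1+\tau$, and $\operatorname{Gap}(\pi)\ge|D(\pi)|/2$.

**Theorem 3 (Sharpness).** *Write $e_m=\mathbb E\operatorname{Gap}(\pi_m)$. Below, $\kappa_0>0$ denotes a constant independent of $I$ and $m$. Parts (a)–(c) concern one-time admission, with any $\eta>0$.*

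*(a) Let evaluation be exact, $\alpha=I\eta$ and $q\in(1/2,\psi(\eta))$. For all large $I$, we have $e_m\ge\kappa_0$ for every $m$. For all but at most one such $q$, the error of the mixing policy converges to a positive limit independent of $I$.*

*(b) Let $q=1/2$, and let the errors be as in Assumption 4, except that all subproblems share the same errors. Then $e_m\ge\kappa_0$ for all $I$, $\alpha$ and $m\ge1$.*

*(c) Let $q=1/2$, and let all errors in $\hat Q$ and $\hat B$ be independent $N(0,\sigma^2)$. If $\alpha=I\eta$, then $\liminf_{I\to\infty}(e_m+e_{m+1})\ge\kappa_0m^{-1/2}$ for every $m\ge1$. If $\alpha$ is fixed, then*
$$\limsup_{m\to\infty}\ m^{1/4}\lim_{I\to\infty}e_m>0.$$

*(d) Consider renewable admission with $\alpha=I\eta$. For every small enough $\eta$, there are $q$, $\tau$ and $\xi_0>0$ with the following property. If all errors lie in $[-\xi_0,\xi_0]$ and $I$ is large, then $\operatorname{Gap}(\pi_m)\ge\kappa_0$ for every $m$.*

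Parts (a) and (b) show that independent noise is the cause of convergence. Part (c) matches both exponents of $T$ in Theorem 1. Part (d) shows that loops cannot be allowed in Theorem 1, and that Assumption 4 cannot be weakened to a lower bound on the variance.

## 6. Conclusion and Future Directions

In a large weakly coupled CMDP, independent simulation can take the place of both policy mixing and step-size decay. Common random numbers across subproblems, a standard simulation device, can destroy this effect.

We do not know the correct dependence on $I$ in Theorem 1, or whether Theorem 2 holds for every late iterate. Our results are tabular and need many subproblems, so they do not explain the three-class experiment that prompted the question. Extending them to value function approximation would be a step in that direction.

## Appendix. Proof of Main Results

### A. Proof of Theorem 1

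Let $\mathcal F_m$ be generated by the seeds of the iterations before $m$, and write $e_m=\mathbb E\operatorname{Gap}(\pi_m)$. We measure how undecided the subproblems are by
$$u^i(\pi^i)=\sum_s\rho^i(s)\big(1-\max_a\pi^i(a|s)\big),\qquad u_m=\frac1I\sum_i\mathbb E\,u^i(\pi^i_m).$$
The following lemma reduces both convergence theorems to bounds on $u_m$.

**Lemma 1.** *Under Assumptions 1 and 2, $|e_{m+1}-e_m|\lesssim u_m$. Moreover, let $1\le j\le k$ and $N=k-j+1$. Suppose that $\bar u\ge I^{-1/2}$ and $\sum_{m=j-1}^ku_m\le N\bar u$. Then*
$$\frac1N\sum_{m=j}^ke_m-e_j\lesssim\bar u+\sqrt{\bar u/\alpha}+\frac1{\alpha N}.\tag{1}$$
*If $j=1$, then also*
$$\frac1N\sum_{m=1}^Ne_m\lesssim\bar u+\sqrt{\bar u/\alpha}+\frac{1+1/\alpha}{N}.\tag{2}$$

Its proof uses two auxiliary lemmas.

**Lemma 2.** *Let $p$ be a positive probability vector, $x$ a real vector, and $\omega=\max x-\min x$. Let $p^+\propto pe^{-x}$ and $\Delta=\mathrm{KL}(p\|p^+)$. Then*
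$$\log p-\log p^+=x-\langle p,x\rangle+\Delta,\tag{3}$$
$$\|p^+-p\|_1+\Delta\le(2\omega+\omega^2)\,e^{\omega}\,(1-\max p).\tag{4}$$

*Proof.* We have $\Delta=\langle p,x\rangle+\log\langle p,e^{-x}\rangle$, which gives (3). For $t\in[0,1]$, let $p_t\propto pe^{-tx}$, so that $p_t\le e^\omega p$. Then
$$\|\dot p_t\|_1=\mathbb E_{p_t}|x-\mathbb E_{p_t}x|,\qquad \Delta=\int_0^1(1-t)\operatorname{Var}_{p_t}(x)\,dt.$$
Let $a^*$ maximize $p$. Under $p_t$, the variable $|x-x(a^*)|$ is at most $\omega$, and it is nonzero with probability at most $e^\omega(1-p(a^*))$. This gives (4). ∎

**Lemma 3 (Kakade and Langford 2002).** *For stationary policies $\pi,\pi'$ of a finite MDP with cost $c$ and normalized action-value function $Q^\pi$,*
$$\langle\nu^{\pi'}-\nu^{\pi},c\rangle=\frac1{1-\gamma}\sum_s\nu^{\pi'}(s)\,\big\langle Q^\pi(s,\cdot),\pi'(\cdot|s)-\pi(\cdot|s)\big\rangle.$$

*Proof of Lemma 1.* Apply Lemma 2 with $x=\eta\hat Q^i_m(s,\cdot)$. By Assumptions 1 and 2, $\mathbb E[(2\omega+\omega^2)e^\omega\mid\mathcal F_m]\lesssim1$. Write $D_m=D(\pi_m)$. Lemma 3, applied to $c^i$ and to each coordinate of $b^i$, gives
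$$\mathbb E|C(\pi_{m+1})-C(\pi_m)|+\mathbb E\|D_{m+1}-D_m\|\lesssim u_m.\tag{5}$$
This proves the first claim.

**Policy updates.** Let $\pi'$ be an $\mathcal F_j$-measurable decomposable policy, and put
$$\Phi_m=\frac1I\sum_{i,s}\nu^{\pi'^i}(s)\,\mathrm{KL}\big(\pi'^i(\cdot|s)\,\|\,\pi^i_m(\cdot|s)\big).$$
For $m\ge j$, equations (3) and (4), unbiasedness and Lemma 3 give
$$\mathbb E[\Phi_{m+1}-\Phi_m]+\eta(1-\gamma)\,\mathbb E[L(\pi_m,\hat\lambda_m)-L(\pi',\hat\lambda_m)]\lesssim u_m.$$
Replacing $\hat\lambda_m$ by $\lambda_m$ costs $O(1/I)$. Summing over $m$,
$$\sum_{m=j}^k\mathbb E[L(\pi_m,\lambda_m)-L(\pi',\lambda_m)]\lesssim\mathbb E\Phi_j+N\bar u.\tag{6}$$

**Price updates.** The projection inequality gives, for every $\lambda\in\Lambda$,
$$2\alpha(\lambda-\lambda_m)^\top\hat D_{m-1}\le\|\lambda-\lambda_{m-1}\|^2-\|\lambda-\lambda_m\|^2.$$
Split $[j,k]$ into at most $N/W+1$ blocks of length at most $W$. On a block starting at $l$, choose $\lambda\in\Lambda$ to maximize $\lambda^\top D_l$. For $m$ in this block,
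$$\max_{\lambda'\in\Lambda}(\lambda'-\lambda_m)^\top D_m\le(\lambda-\lambda_m)^\top\hat D_{m-1}+2R\|D_m-D_l\|+2R\|D_m-\hat D_{m-1}\|.$$
The first term sums to at most $2R^2/\alpha$ over the block. Independence across subproblems gives $\mathbb E\|\hat D_{m-1}-D_{m-1}\|\lesssim I^{-1/2}$. Together with (5), we obtain
$$\sum_{m=j}^k\mathbb E\Big[\max_{\lambda\in\Lambda}L(\pi_m,\lambda)-L(\pi_m,\lambda_m)\Big]\lesssim\frac1\alpha+\frac N{\alpha W}+WN\bar u.\tag{7}$$

Take $W=\lceil(\alpha\bar u)^{-1/2}\rceil$ and add (6) and (7). For (1), choose $\pi'=\pi_j$. Then $\Phi_j=0$ and $L(\pi_j,\lambda_m)\le C^*+\operatorname{Gap}(\pi_j)$. For (2), choose $\pi'=\pi^*$. Then $L(\pi^*,\lambda_m)\le C^*$, and $\mathbb E\Phi_1\lesssim1$ by (3) and $\Phi_0\le\log A$. ∎

The prices depend on the noise, so they might keep the subproblems undecided. The next lemma shows that they carry too little information to do this to many subproblems at once.

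Fix an iteration $j$ and a length $W$. Let $z=(z_0,\dots,z_{W-1})$ be a fixed sequence of rounded prices. The *$z$-run* of subproblem $i$ is the sequence of policies it would produce from $\pi^i_j$, with its actual seeds, if it received the prices $z$.

**Lemma 4.** *Let $X^i(z)\in[0,1]$ be a function of the $z$-run of subproblem $i$. Suppose $\mathbb E[X^i(z)\mid\mathcal F_j]\le p$ for all $i$ and $z$. Then the actual price sequence $\hat z=(\hat\lambda_j,\dots,\hat\lambda_{j+W-1})$ satisfies*
$$\frac1I\sum_i\mathbb EX^i(\hat z)\le2p+\frac{KW\log(RI+1)}I.$$

*Proof.* For fixed $z$, the variables $X^i(z)$ are independent given $\mathcal F_j$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp\sum_iX^i(z)\le e^{2pI}$. There are at most $(RI+1)^{KW}$ sequences $z$, so
$$\mathbb E\exp\sum_iX^i(\hat z)\le(RI+1)^{KW}e^{2pI}.$$
Jensen's inequality completes the proof. ∎

**Lemma 5.** *Under Assumptions 1–3, $u_m\lesssim m^{-1/2}+(\log I/I)^{1/3}$ for all $m\ge1$.*

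*Proof.* Let $1\le W\le m$ and $j=m-W$. Fix $i$, $z$ and a decision state $s$, and let $\pi$ be the final policy of the $z$-run.

Let $S_+$ be the set of states reachable from $s$ in one or more steps. It is closed under transitions and does not contain $s$. By Assumption 3, the policies of the $z$-run on $S_+$ are determined by $\mathcal F_j$ and the seeds at states of $S_+$. Condition on these.

For $a\ne a'$, the variable $Y_{aa'}=\log(\pi(a|s)/\pi(a'|s))$ is now a constant plus a sum of $W$ independent terms. Each term has variance at least $\eta^2\sigma^2$ and a bounded third absolute moment. By the Berry–Esseen theorem for independent summands, $Y_{aa'}$ lies in any given unit interval with probability $\lesssim W^{-1/2}$. Summing over unit intervals,
$$\mathbb E\big[1-\max_a\pi(a|s)\,\big|\,\mathcal F_j\big]\le\sum_{a\ne a'}\mathbb E\big[e^{-|Y_{aa'}|}\,\big|\,\mathcal F_j\big]\lesssim W^{-1/2}.$$
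Lemma 4 with $X^i(z)=u^i(\pi)/\bar\rho$ gives $u_m\lesssim W^{-1/2}+W\log I/I$. Take $W=\min\{m,\lceil(I/\log I)^{2/3}\rceil\}$. ∎

*Proof of Theorem 1.* Put $\varepsilon=\delta+\sqrt{\delta/\alpha}$. Since $\operatorname{Gap}\lesssim1$, we may assume $\delta\le\alpha$. Then $(1+1/\alpha)/T\le\varepsilon$. Lemma 5 and (2), with $\bar u$ a constant multiple of $\delta$, give the bound on the average.

Let $E_N$ be the average of $e_{T-N+1},\dots,e_T$, and let $N_1=\lfloor T/2\rfloor$. Since $e_m\ge0$, the bound on the average gives $E_{N_1}\lesssim\varepsilon$. By Lemma 5, $u_m\lesssim\delta$ for $m\ge T/2$. So for $2\le N\le N_1$, inequality (1) yields
$$E_{N-1}-E_N=\frac{E_N-e_{T-N+1}}{N-1}\lesssim\frac{\varepsilon}{N-1}+\frac1{\alpha N(N-1)}.$$
The first claim of Lemma 1 gives $e_T-E_N\lesssim N\delta$. Therefore, for every $1\le N\le N_1$,
$$e_T\lesssim N\delta+\varepsilon\log T+\frac1{\alpha N}.$$
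The choice $N=\min\{N_1,\lceil(\alpha\delta)^{-1/2}\rceil\}$ gives $e_T\lesssim\varepsilon\log T$.

Finally, by Lemma 3, passing to most probable actions changes the expected gap by $\lesssim u_T\lesssim\delta$. ∎

### B. Proof of Theorem 2

Consider a single MDP with at most $n$ states and at most $A$ actions per state. A *run* is specified by a deterministic choice of an initial policy $\pi_0$ and of costs $c_0,c_1,\dots$ bounded by $G(1+R)$. It evolves by
$$\pi_{t+1}(\cdot|s)\propto\pi_t(\cdot|s)\exp\{-\eta(Q_t+\xi_t)(s,\cdot)\}.$$
Here $Q_t$ is the action-value function of $\pi_t$ for the cost $c_t$, and the $\xi_t(s,a)$ are independent $N(0,\sigma^2)$. Define
$$U(\pi)=\sum_s\big(1-\max_a\pi(a|s)\big),\qquad \Gamma(W)=\sup_{\text{runs}}\ \mathbb E\sum_{t<W}U(\pi_t).$$

**Lemma 6.** *For every $\epsilon>0$ there is $W$ such that $\Gamma(W)\le\epsilon W$ for all such MDPs.*

*Proof.* The expectation is jointly continuous in $\pi_0$, the costs and the kernel. These range over compact sets, since we allow $\pi_0$ to have zero entries. So $\Gamma(W)$ is continuous in the kernel.

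By the Markov property, $\Gamma$ is subadditive. Hence $\Gamma(W)/W$ converges to $\ell=\inf_W\Gamma(W)/W$, and it does so monotonically along powers of two. There are finitely many choices of state and action sets. By Dini's theorem, it suffices to show that $\ell=0$ for each fixed MDP. Constants below may depend on this MDP.

We use induction on the number of state-action pairs. If the set $S'$ of decision states is empty, then $U=0$. Otherwise, suppose that $\ell>0$. For each $N$, fix a run with positive $\pi_0$ such that
$$\mathbb E\sum_{t<N}U(\pi_t)\ge\ell N-1.$$
Let $\Pi(\beta)$ be the set of policies whose entries are all at least $\beta$.

**Step 1: these runs stay away from the boundary.** A run whose initial policy has a zero entry is a run of a smaller MDP. The induction hypothesis and uniform continuity therefore give the following. For every $\epsilon>0$ and every large $W$, there is $\beta>0$ such that every run satisfies
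$$\pi_0\notin\Pi(\beta)\quad\Longrightarrow\quad\mathbb E\sum_{t<W}U(\pi_t)\le\epsilon W.\tag{8}$$

Take $W$ so large that also $\Gamma(W)\le(\ell+\epsilon)W$. For the chosen runs, the Markov property gives
$$\mathbb E\sum_{j=t}^{t+W-1}U(\pi_j)\le W\big(\ell+\epsilon-\ell\,\mathbb P(\pi_t\notin\Pi(\beta))\big).$$
The left sides, summed over $t<N$, total at least $W(\ell N-1-nW)$. Thus $\ell\sum_{t<N}\mathbb P(\pi_t\notin\Pi(\beta))\le\epsilon N+1+nW$. Since $\epsilon$ is arbitrary,
$$\lim_{\beta\to0}\ \limsup_{N\to\infty}\ \frac1N\sum_{t<N}\mathbb P(\pi_t\notin\Pi(\beta))=0.\tag{9}$$

**Step 2: a statistic in which the value function cancels.** Consider the vectors $w$ on state-action pairs that satisfy
$$w(s'):=\sum_aw(s',a)=\gamma\sum_{s,a}P(s'|s,a)\,w(s,a)\quad\text{for all }s'.\tag{10}$$
They form a space of dimension at least $|S'|$. The linear map $w\mapsto(w(s))_{s\in S'}$ on this space therefore has a nontrivial kernel or is onto. So there are $w\ne0$ and $\chi\in\{0,1\}$ with $w(s)=\chi$ for all $s\in S'$.

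This $w$ has a negative entry $w(s^\circ,a^\circ)$ with $s^\circ\in S'$. Otherwise, solving (10) on the remaining states by a Neumann series would give $w\ge0$ everywhere. But summing (10) over $s'$ shows that the entries of $w$ sum to zero, so we would have $w=0$.

Put $Y(\pi)=-\sum_{s,a}w(s,a)\log\pi(a|s)$ and $Y_t=Y(\pi_t)$. The function $Y$ is bounded on each $\Pi(\beta)$. With $V_t(s)=\langle\pi_t(\cdot|s),Q_t(s,\cdot)\rangle$, we have $Q_t=(1-\gamma)c_t+\gamma PV_t$. When we apply (3) and sum against $w$, the terms in $V_t$ cancel by (10). What remains is
$$Y_{t+1}-Y_t=d_t+\eta\sum_{s\in S',\,a}\big(w(s,a)-\chi\pi_t(a|s)\big)\xi_t(s,a)+\chi\sum_{s\in S'}\Delta_t(s).\tag{11}$$
Here $\Delta_t(s)=\mathrm{KL}(\pi_t(\cdot|s)\|\pi_{t+1}(\cdot|s))$, and $d_t=\eta(1-\gamma)\langle w,c_t\rangle$ is *deterministic*. We have $|d_t|\le\bar d$ for a constant $\bar d$.

If $\chi=0$, then $Y_t$ is Gaussian with variance a positive multiple of $t$. Hence $\mathbb P(\pi_t\in\Pi(\beta))=O(t^{-1/2})$ for each $\beta$, uniformly over runs. This contradicts (9), so from now on $\chi=1$.

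**Step 3: the deterministic drift is negative.** Let $g_t=\mathbb E[\sum_{s\in S'}\Delta_t(s)\mid\pi_t]$. By (4), $0\le g_t\le\kappa U(\pi_t)$ for a constant $\kappa$. By (11),
$$Y_t=Y_0+\sum_{j<t}(d_j+g_j)+M_t,$$
where $M_t$ is a martingale whose increments have bounded conditional variance.

As a function of $(\pi_t,c_t)$, the quantity $g_t$ is continuous and positive when $\pi_t\in\Pi(\beta)$. By compactness and (9), there is $\theta>0$ such that $\mathbb E\sum_{t<N}g_t\ge4\theta N$ for all large $N$.

Now fix $\beta$. Between the first and last visits to $\Pi(\beta)$ before time $N$, the terms $d_t+g_t$ sum to at most $O(1)+2\max_{t\le N}|M_t|$. The remaining terms are bounded by a constant independent of $\beta$, and they occur at times outside $\Pi(\beta)$. Doob's inequality and (9), with $\beta$ small, give $\mathbb E\sum_{t<N}(d_t+g_t)\le\theta N$ for large $N$. Therefore
$$\sum_{t<N}d_t\le-3\theta N.$$

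Call $t<N$ *good* if $\sum_{j=t}^{t'-1}d_j\le-2\theta(t'-t)$ for all $t'\in[t,N]$. Let $Z_t=\sum_{j<t}(d_j+2\theta)$. As $t$ goes from $0$ to $N$, the quantity $\max_{t\le t'\le N}Z_{t'}$ falls by at least $\theta N$. It falls only at good times, and by at most $\bar d+2\theta$ each time. So the good times have density at least $\theta/(\bar d+2\theta)$. By (9), there is $\theta'>0$ such that, for every small $\beta$ and all large $N$,
$$\sum_{t\text{ good}}\mathbb P(\pi_t\in\Pi(\beta))\ge\theta'N.\tag{12}$$

**Step 4: from a good time, the run can escape permanently.** Use (8) to fix $W$ and $\beta$ such that every run starting outside $\Pi(\beta)$ has $\mathbb E\sum_{t<W}g_t\le\theta W$. Decreasing $\beta$ preserves this property, so we may assume (12) as well. Let $|Y|\le y$ on $\Pi(\beta)$. Define the event
$$\mathcal E_t=\{\pi_t\in\Pi(\beta),\ \text{and }\pi_{t+kW}\notin\Pi(\beta)\text{ for all }k\ge1\text{ with }t+kW\le N\}.$$

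Let $t$ be good, suppose $\pi_t\in\Pi(\beta)$, and let $J>0$. With conditional probability at least some $p(J)>0$, independent of $t$ and $N$, we have
$$Y_{t+W}\le-y-\bar dW-J.\tag{13}$$
Indeed, since $w(s^\circ,a^\circ)<0$, it suffices that $\xi_{t+W-1}(s^\circ,a^\circ)$ exceed a large constant while all other errors in these $W$ steps lie in $[-1,1]$. Under (13), $\pi_{t+W}\notin\Pi(\beta)$.

Let $\zeta_k=Y_{t+(k+1)W}-\mathbb E[Y_{t+(k+1)W}\mid\pi_{t+kW}]$. These are martingale differences with conditional variance at most a constant $\kappa'$. Suppose that (13) holds, and that $k\ge2$ is the first index with $\pi_{t+kW}\in\Pi(\beta)$ and $t+kW\le N$. Since $t$ is good,
$$-y\le Y_{t+kW}\le Y_{t+W}+(\bar dW-2\theta kW)+\theta kW+\sum_{j=1}^{k-1}\zeta_j.$$
Hence $\sum_{j=1}^{k-1}\zeta_j\ge J+\theta kW$. By the martingale maximal inequality on dyadic ranges of $k$, the conditional probability that this happens for some $k$ is at most
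$$\sum_{l\ge0}\frac{\kappa'2^{l+1}}{(J+\theta W2^l)^2}.$$
Fix $J$ so that this sum is at most $1/2$. Then $\mathbb P(\mathcal E_t)\ge\frac12p(J)\,\mathbb P(\pi_t\in\Pi(\beta))$ for every good $t$.

The events $\mathcal E_t$ with $t$ in one residue class modulo $W$ are disjoint, so $\sum_{t<N}\mathbb P(\mathcal E_t)\le W$. With (12), this gives $p(J)\theta'N/2\le W$ for all large $N$, a contradiction. ∎

*Proof of Theorem 2.* Given $\epsilon'>0$, take $W$ from Lemma 6. Conditionally on $\mathcal F_j$, each $z$-run is a run with costs $c^i+z_t^\top b^i$. Apply Lemma 4 with $X^i(z)=(nW)^{-1}\sum_{t<W}U(\pi_t)$, evaluated along the $z$-run. Since $u^i\le U$, for every $j$,
$$\frac1W\sum_{m=j}^{j+W-1}u_m\le2\epsilon'+\frac{nKW\log(RI+1)}I.$$
For all large $I$ and $T$, we can therefore use $\bar u=3\epsilon'$ in (2). This gives
$$\frac1T\sum_{m=1}^Te_m\lesssim\epsilon'+\sqrt{\epsilon'/\alpha_0}+\frac{1+1/\alpha_0}T.$$
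The constant is controlled because $\bar\rho\le n$. Choose $\epsilon'$ small and then $N_0$ large. ∎

### C. Proof of Theorem 3

Let $x^i_m=\log(\pi^i_m(1|s)/\pi^i_m(0|s))$. In one-time admission, $Q(s,1)-Q(s,0)=\lambda-1$. Thus $x^i_{m+1}$ equals $x^i_m-\eta(\hat\lambda_m-1)$ plus $\eta$ times the difference of two errors.

**Part (a).** All the $x^i_m$ are equal. We have $D<0$ at $x\in\{-\eta,0\}$ and $D>0$ at $x\in\{\eta,2\eta\}$. For large $I$, $\alpha|D|\ge2$ at these four points. So $(x_m,\lambda_m)$ repeats the cycle
$$(0,0),\ (\eta,0),\ (2\eta,2),\ (\eta,2),\ (0,2),\ (-\eta,0).\tag{14}$$
The gap is positive at each point. The cycle depends on neither $I$ nor $q$, so the average of $\psi(x)$ over it equals $q$ for at most one $q$.

**Part (b).** All the $x^i_m$ are again equal. Given the past, their common value is Gaussian with variance $2\eta^2\sigma^2$. Its absolute value therefore exceeds $\eta\sigma/2$ with probability at least $1/2$. Hence $e_m\ge(\psi(\eta\sigma/2)-1/2)/2$.

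**Part (c).** Write $x^i_m=X_m+N^i_m$, where $X_m=-\eta\sum_{j<m}(\hat\lambda_j-1)$. The $N^i_m$ are independent across $i$, with law $N(0,2\eta^2\sigma^2m)$. Put $f_m(x)=\mathbb E\psi(x+N^1_m)-1/2$. By the Glivenko–Cantelli theorem, $D(\pi_m)-f_m(X_m)\to0$ in probability as $I\to\infty$.

The function $f_m$ is odd and increasing. Its derivative is the convolution of the logistic density with the Gaussian density above. Hence, for $m\ge1$ and some constants $\kappa_1,\kappa_2>0$,
$$f_m'\le\frac{\kappa_2}{\sqrt m},\qquad f_m'\ge\frac{\kappa_1}{\sqrt m}\ \text{ on }[-\sqrt m,\sqrt m],\qquad f_{m+1}'\ge\Big(1-\frac1m\Big)f_m'.\tag{15}$$

Suppose first that $\alpha=I\eta$. The price step contains a fresh Gaussian term with standard deviation $\eta\sigma\sqrt I$. So $\lambda_m\in\{0,2\}$ with probability tending to one. On this event $\max\{|X_m|,|X_{m+1}|\}\ge\eta/2$, and (15) gives the claim.

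Now let $\alpha$ be fixed, and put $v_m=\lambda_m-1$. By induction on $m$, the pair $(X_m,v_m)$ converges in probability to the solution of
$$X_{m+1}=X_m-\eta v_m,\qquad v_{m+1}=\operatorname{Proj}_{[-1,1]}\big(v_m+\alpha f_m(X_m)\big),\qquad(X_0,v_0)=(0,-1).$$
We keep the same notation for this limit, so that $e_m\to|f_m(X_m)|$.

The solution never equals $(0,0)$. If it did at time $m+1$, then $X_m=\eta v_m$ and $v_m+\alpha f_m(\eta v_m)=0$. This forces $(X_m,v_m)=(0,0)$, and eventually contradicts $v_0=-1$.

Suppose that $f_m(X_m)=o(m^{-1/4})$. By (15), $X_m=o(m^{1/4})$. Over the $k=\lceil m^{1/4}\rceil$ steps after $m$, the variable $v$ changes by $o(1)$, so $X_{m+k}-X_m=-\eta k(v_m+o(1))$. The left side is $o(k)$, so $v_m\to0$. In particular, the projection is eventually inactive.

Let $F_m(x)=\int_0^xf_m$ and $H_m=\eta v_m^2/2+\alpha F_m(X_m)$. Then $H_m>0$, and $H_m\to0$ by (15). For large $m$, Taylor's formula and (15) give, for some $\kappa_3>0$,
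$$\frac\eta2v_{m+1}^2+\alpha F_m(X_{m+1})-H_m\ \ge\ \frac{\eta\alpha^2}2f_m(X_m)^2+\frac{\alpha\eta^2\kappa_1}{2\sqrt m}v_m^2\ \ge\ \frac{\kappa_3}{\sqrt m}H_m.$$
Since $F_{m+1}\ge(1-1/m)F_m$, we get $H_{m+1}\ge(1-1/m)(1+\kappa_3/\sqrt m)H_m\ge H_m$ for all large $m$. This contradicts $0<H_m\to0$.

**Part (d).** In renewable admission, the occupation measure of $(s,1)$ is the increasing function $\nu(x)=\psi(x)/(2-\psi(x))$. Moreover,
$$Q(s,1)-Q(s,0)=(\lambda-1-\tau)\,h(x),\qquad h(x)=\frac{1+\nu(x)}2=1-\frac1{2+e^x}.$$
Without errors, the price $0$ maps $x$ to $x+\eta(1+\tau)h(x)$, and the price $2$ maps $x$ to $x-\eta(1-\tau)h(x)$.

Let $F$ be the composition of these maps along the prices $0,0,2,2,2,0$ of (14). For $\tau=O(\eta)$, a Taylor expansion gives, in the $C^1$ norm near zero,
$$F(x)=x+6\eta\tau\,h(x)-3\eta^2h(x)h'(x)+O(\eta^3).$$
By the intermediate value theorem, there is $\tau=\eta h'(0)/2+O(\eta^2)$ with $F(0)=0$. For this $\tau$,
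$$F'(0)=1-3\eta^2h(0)h''(0)+O(\eta^3)=1-\tfrac2{27}\eta^2+O(\eta^3),$$
which lies in $(0,1)$ for small $\eta$.

The orbit of $0$ is $\frac{2\eta}3(0,1,2,1,0,-1)+O(\eta^2)$. Set $q=\nu(\eta/3)$. Choose a small closed interval $\mathcal J$ around $0$ that $F$ maps into its interior. Take it so small that each of its six successive images lies strictly on the same side of $\eta/3$ as the corresponding orbit point. By continuity, both properties persist under errors of size at most some $\xi_0>0$.

If all the $x^i$ start a cycle in $\mathcal J$ and the prices follow (14), then $D$ has the same signs as in part (a) and is bounded away from zero. After decreasing $\xi_0$, the same is true of $\hat D$. For large $I$ we then have $\alpha|\hat D|\ge2$, so the next price is again the one in (14). By induction, the cycle continues forever, and $\operatorname{Gap}(\pi_m)\ge|D(\pi_m)|/2\ge\kappa_0$ for every $m$. ∎
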